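# Work-Efficient Deterministic Connectivity on Edge-List Forests Needs Ω(min{D, log log log n}) PRAM Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balliu, Latypov, Maus, Olivetti and Uitto [SODA'23] find the connected components of a forest, and root it, in $O(\log D)$ deterministic rounds of low-space MPC with linear global memory, where $D$ is the largest diameter of a tree. The earlier $O(\log D+\log\log n)$ bound for general graphs is known to be achievable on a randomized CRCW PRAM with linearly many processors. We prove, unconditionally, that the forest bound is not achievable there when the input is an unordered edge list.

Every deterministic algorithm for either problem with work at most $n\cdot 2^{\sqrt{\log\log n}}$ needs $\Omega(\min\{D,\log\log\log n\})$ steps. For $D\le\log\log\log n$, flooding is therefore optimal at this work, and MPC is exponentially faster. Randomized algorithms with $O(n)$ processors and error at most $1/\log n$ need $\Omega(\min\{D,\alpha(n)\})$ steps, where $\alpha$ is the inverse Ackermann function.

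Both bounds hold even with unbounded words, unbounded local computation, minimum-value writes and free processor allocation.

## 1 Introduction

The parallel time needed to find connected components is governed by the number of vertices $n$ and the largest component diameter $D$. Flooding takes $O(D)$ steps regardless of $n$. In the low-space Massively Parallel Computation (MPC) model, where a machine holds $n^\delta$ words, a line of work reached $O(\log D+\log\log n)$ rounds with linear global memory [ASS+18, BDE+19, CC22]. Balliu et al. [BLM+23] removed the dependence on $n$ for forests. Their algorithms for connected components and rooting are deterministic and take $O(\log D)$ rounds.

Their global memory is optimal, and so is their round count under the 1 vs. 2 cycles conjecture. What could still be improved is the machine they need. Liu, Tarjan and Zhong [LTZ20] obtained $O(\log D+\log\log n)$ randomized time on a concurrent-read concurrent-write (CRCW) PRAM with linearly many processors, and suggested that the extra power of MPC may be unnecessary for connectivity. We show that the forest result does need extra power.

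> **Connected Components on Forests.** Suppose that a forest is given as an unordered edge list. A deterministic CRCW PRAM with $O(n)$ processors needs $\Omega(\min\{D,\log\log\log n\})$ steps to find its components or to root it.

**Forests and Paths.** In MPC, the conditional lower bound of [BLM+23] already holds on disjoint paths. On a PRAM, pointer jumping handles disjoint paths and rooted forests in $O(\log D)$ steps. For small $D$, unrooted forests are thus exponentially harder than both.

**Processor Allocation.** Assigning idle processors to tasks itself takes superconstant time on a PRAM [Cha96, Mac97], and one might suspect that this is the only obstacle. We rule this out by letting a processor start any number of new ones in one step, and charging only for the total work.

### 1.1 Our Contributions

Both theorems refer to the model of Section 2.1, in which the input is an edge list in arbitrary order. Logarithms are binary.

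**Theorem 1.1 (Deterministic Algorithms).** Let $\sigma\ge2$ be an integer. Suppose that a deterministic algorithm solves connected components or rooting, in $T$ steps and with work at most $\sigma n$, on all $n$-vertex forests of diameter at most $D$. Then
$$T\ \ge\ \min\Big\{\frac D4,\ \frac1{17}\log\frac{\log\log n}{\log\sigma}-O(1)\Big\}.$$

For $\sigma=O(2^{\sqrt{\log\log n}})$, this is $\Omega(\min\{D,\log\log\log n\})$. The same bound follows for $O(n)$ processors, since then $\sigma=O(T)$. Flooding matches it when $D\le\log\log\log n$.

Let $A_1(x)=2^x$, let $A_{i+1}(x)$ be the result of applying $A_i$ to $x$ a total of $x$ times, and let $\alpha(n)=\min\{i: A_i(i)\ge n\}$.

**Theorem 1.2 (Randomized Algorithms).** Let $T,\sigma\ge1$ be integers, let $E=A_{12T+2}(200\sigma T)$, and let $n\ge4E$. Consider a randomized $T$-step algorithm for connected components or rooting whose expected work is at most $\sigma n$ on every $n$-vertex forest of diameter at most $2T+1$. On some such forest, it errs with probability at least $1/(3E)$.

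Hence, for every fixed $D$, an algorithm with $O(n)$ processors and error $o(1)$ needs at least $D/2$ steps. With $O(n)$ processors we also have $E\le A_i(i)$ for some $i=12T+O(1)$. Error at most $1/\log n$ therefore forces $T=\Omega(\min\{D,\alpha(n)\})$.

We do not reach $\log\log n$, and we do not know the true dependence on $n$ in either setting. Our proofs do not cover adjacency-array inputs or a constant error such as $1/3$, and they give no lower bound for MPC itself.

### 1.2 Challenges and Techniques

We look for a forest $B$ and an edge $e=uv$ between two of its trees such that adding $e$ changes neither the output of $u$ nor that of $v$. The adversary keeps many choices for $e$ alive and grows $B$ as the algorithm runs. When processors that have noticed $e$ write to a cell through which $v$ could learn of it, the adversary attaches to $v$ a *decoy* edge whose write wins. The other endpoint of a decoy must itself have been fooled so far, so the trees gain constant depth per step.

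**Hash Tables.** A vertex may use a table that is too large to fill with decoys, but so small that later decoys would collide in it and change the past. We therefore restrict the live edges at a vertex to a class in which every cell is written either by all members or by very few. If $k$ processors have noticed an edge, such a class may be an exponentially small fraction, in $k$, of the edges at the vertex.

**Reweighting.** An exponential loss in the number of live edges would give the algorithm exponentially many processors for each of them. To avoid this, we pick each class with probability proportional to its weight and then scale its weight up to one. In expectation, this preserves how the live edges are spread over processors and cells. As a result, $k$ grows only polynomially per step. The exponential loss is charged to the choices that remain at a single vertex, of which there are initially $\Theta(n)$. We can continue until $k$ is a power of $\log n$.

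**Randomization.** Against a randomized algorithm, we fix one distribution on forests and expose it gradually, so decoys must appear by chance. Reweighting is unavailable, and we replace it by a pigeonhole argument over table sizes. This is the source of the Ackermann function.

### 1.3 Further Related Work

For unrestricted diameter, connectivity needs $\Omega(\log n/\log\log n)$ steps with polynomially many processors [BH89]. Depth bounds for small-distance connectivity [COST16] also apply at polynomial size, where repeated squaring prevents them from exceeding $O(\log D)$. Farhadi, Liu and Shi [FLS24] give a conditional PRAM lower bound in terms of the spectral gap, and ask for fast deterministic algorithms with linearly many processors. We know of no published CRCW lower bound for connectivity that exceeds $O(\log D)$.

Several of our ingredients are borrowed. Keeping each processor aware of at most one live input goes back to [FMRW85], and Edmonds [Edm97] developed adversary arguments that avoid Ramsey theory. Fixing a few inputs to neutralize heavily written cells is the method of Chaudhuri [Cha96]. Our classes come from the kernel argument used for sunflowers [ALWZ21]. Exposing a random input step by step follows MacKenzie's random adversary [Mac97].

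## 2 Overview, Roadmap and Notation

**Section 3** introduces *frames*, which describe the execution on many inputs at once, and shows how to advance them in time.

**Section 4** gives the reweighting adversary and proves Theorem 1.1.

**Section 5** applies frames to a random forest and proves Theorem 1.2.

### 2.1 Definitions and Notation

The machine has infinitely many shared cells of unbounded size. Its processors are called *threads* and have unbounded private states. The initial threads do not depend on the edges. A *step* consists of three *phases*.

1. **Fork.** Each thread $p$ is replaced by finitely many children $(p,1),(p,2),\dots$, possibly none. Their number and states are functions of the state of $p$.
2. **Read.** Each thread reads one cell, chosen according to its state, and updates its state arbitrarily.
3. **Write.** Each thread may write a value to one cell with an integer key, all chosen according to its state. A write *beats* another if its key is smaller, with ties broken by a fixed order on thread names. The best write to a cell takes effect.

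This covers the common, arbitrary, priority and minimum-value write rules. The *cost* of a thread in a phase is one plus the number of children it creates, and the *work* is the total cost. An ordinary PRAM with $P$ processors performs work $O(PT)$ in $T$ steps. Algorithms may depend arbitrarily on $n$, $m$ and $D$. A randomized algorithm is a distribution over deterministic ones.

The vertices are $1,\dots,n$, and the first $m$ cells hold the $m$ edges. The diameter of a forest is the largest diameter of its trees. Each vertex $v$ has an output cell $\mathrm{out}(v)$. For *connected components*, two outputs must be equal exactly when the vertices lie in the same tree. For *rooting*, $\mathrm{out}(v)$ names the parent of $v$ or marks it as the root of its tree. We use only the following property.

**Observation 2.1.** If $u$ and $v$ lie in different trees of one input and are adjacent in another, then no pair of values for $\mathrm{out}(u),\mathrm{out}(v)$ is correct for both inputs.

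## 3 Frames

Throughout this section we fix a deterministic algorithm.

### 3.1 Definition and Structural Results

Let $N=\lfloor n/4\rfloor$, and let $V_1,V_2$ be disjoint sets of vertices, each identified with $\mathbb Z_N$. A *candidate* is an edge $uv$ with $u\in V_1$ and $v\in V_2$. Its *slot* is $u+v\bmod N$. Distinct candidates with a common endpoint have different slots.

A set $X$ of candidates with distinct slots defines an input with $m=N$ edges. Each member is placed in the input cell of its slot. Every other slot holds an isolated edge between two vertices reserved for that slot. We identify $X$ with this input and with the graph $(V_1\cup V_2,X)$.

*Time $s$* is the moment after $s$ phases. The *locations* at that time are the cells and all possible thread names of the generations so far. A thread that does not currently exist has state $\bot$ and cost zero.

**Definition 3.1 (Frame).** A frame at time $s$ consists of

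- a *base* $B$ of candidates with distinct slots;
- a set $L$ of *live* candidates, whose slots are not used by $B$;
- for each $e\in L$, finite sets of locations $F(e)\subseteq G(e)$, where the *footprint* $F(e)$ contains the input cell of the slot of $e$.

Candidates $d,e$ *conflict* if $F(d)\cap G(e)$ or $F(e)\cap G(d)$ is nonempty. In particular, each candidate conflicts with itself. A set is *independent* if no two distinct members conflict. We require:

> $(*)$ For every independent $S\subseteq L$, the configuration at time $s$ on input $B\cup S$ agrees with that on $B+e$ at the locations of $F(e)$, for each $e\in S$. At all other locations it agrees with that on $B$.

**Observation 3.2 (Restriction).** Let $S\subseteq L$ be independent, and let no member of $L'\subseteq L$ conflict with a member of $S$. Then $(B\cup S,L',F,G)$ is a frame at the same time. For $e\in L'$, the locations in $F(e)$ have the same values on $B\cup S+e$ as on $B+e$.

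*Proof.* Apply $(*)$ to $S$, to $S+e$, and to $S\cup S'$ for independent $S'\subseteq L'$. ∎

A vertex is *live* if it is an endpoint of a live candidate, and $L_v$ denotes the live candidates at $v$. The pair $(B,L)$ has *depth* $h$ if $B$ is a forest, each tree contains at most one live vertex, and each live vertex has eccentricity at most $h$ in its tree.

Live candidates carry positive weights $w(e)$. Let $\Gamma(e)$ be the live candidates that conflict with $e$ *or* share an endpoint with it. Let $\Gamma^*(e)$ be those that do *both*.

**Definition 3.3 (Sparse).** A weighted frame is *$(k,\eta)$-sparse* if every $e\in L$ satisfies
$$|G(e)|\le k,\qquad w(\Gamma(e))\le k,\qquad w(\Gamma^*(e))\le\eta.$$

Candidates whose footprints share a location conflict pairwise. This gives the following.

**Observation 3.4.** In a $(k,\eta)$-sparse frame, $w(L_v)\le k$ for all $v$, and so $w(L)\le kN$. The candidates with a given location in their footprint have weight at most $k$ in total, and at most $\eta$ at any one vertex.

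Suppose that the next phase is a write phase. We say that $e$ *writes to* a cell $c$ if a thread of $F(e)$ does so on input $B+e$. The best such write is the *bid* of $e$ for $c$. The bid is *sealed* if, on input $B$, it is beaten by a write to $c$ from a thread that lies in no live footprint. Let $O(e)$ be the set of cells for which $e$ has an unsealed bid.

Restriction leaves bids unchanged, and sealed bids remain sealed. Moreover, moving a candidate $d$ into the base by restriction seals every remaining bid that is no better than a bid of $d$ for the same cell. Indeed, the remaining candidates share no thread with $d$.

**Definition 3.5 (Calm).** Before a write phase, a $(k,\eta)$-sparse frame is *calm* if, for every cell $c$, the candidates with $c\in O(e)$ have weight at most $k$ in total and at most $\eta$ at any one vertex.

### 3.2 Advancing a Frame

Consider the phase after time $s$. Let $U(e)$ be the cells that threads of $F(e)$ access in this phase, on $B$ or on $B+e$. Obtain $F'(e)$ by adding the following to $F(e)$.

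- **Fork:** the children that threads of $F(e)$ create on $B$ or on $B+e$.
- **Read:** the threads that, on $B$, read a cell of $F(e)$.
- **Write:** the cells of $O(e)$, and the cells whose best writer on $B$ lies in $F(e)$.

Let $G'(e)=G(e)\cup F'(e)\cup U(e)$. We call conflicts with respect to $F',G'$ *new conflicts*. They include the old ones.

**Lemma 3.6 (Correctness).** Let $S\subseteq L$ be independent with respect to the old conflicts. Let no member of $L'\subseteq L$ have a new conflict with a member of $S$. Then $(B\cup S,L',F',G')$ is a frame at time $s+1$.

*Proof.* Let $S'\subseteq L'$ be independent with respect to the new conflicts, and let $X=B\cup S\cup S'$. Property $(*)$ applies at time $s$ to every subset of $S\cup S'$. We prove two claims about a location $x$ at time $s+1$.

(a) If $x\in F'(e)$ with $e\in S'$, it has the same value on $X$ as on $B+e$.

(b) If there is no such $e$, it has the same value on $X$ as on $B\cup S$.

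This suffices, since (a) with $S'=\{e\}$ lets us replace $B+e$ by $B\cup S+e$. In case (a), note that $x\notin G'(d)$ for all other $d\in S\cup S'$. For cells in a fork or read phase, and for threads in a write phase, both claims follow directly from $(*)$.

*Fork.* Old threads become $\bot$ on every input, and a new thread depends only on its parent. In (a), the parent lies in $F(e)$. In (b), the only case to check is a parent in some $F(e)$ with $e\in S'$. It creates $x$ neither on $B$ nor on $B+e$, and hence neither on $B\cup S$ nor on $X$.

*Read.* In (a), thread $x$ has the same state on $X$ and $B+e$, and it reads a cell of $U(e)\cup F(e)$. This cell lies in no other footprint of $S\cup S'$, so its content is also the same. In (b), thread $x$ has the same state on $X$ and $B\cup S$. Suppose that it reads a cell of $F(e)$ with $e\in S'$. If $x\in F(d)$ for some $d\in S$, then $d$ and $e$ have a new conflict. Otherwise $x\in F'(e)$. Both are excluded.

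*Write.* If $x\notin G'(d)$, then $d$ changes neither the old content of cell $x$ nor the writes to it. This proves (a). It also proves (b) when $x\in F'(d)$ for some $d\in S$, because then $x\notin G'(e)$ for all $e\in S'$. In the remaining case, $x$ lies in no set $F'(d)$ with $d\in S\cup S'$. Then its old content and its best writer on $B$, if any, are unaffected, and all bids of $S\cup S'$ for it are sealed. So on both $X$ and $B\cup S$ it ends with the same content as on $B$. ∎

Let $\mathrm{cost}(B)$ be the total cost of the phase on $B$. Let $\mathrm{cost}(e)$ be the cost of the threads of $F(e)$ in this phase on $B+e$. The *load* of the frame is
$$\ell=\mathrm{cost}(B)+\sum_{e\in L}w(e)\,\mathrm{cost}(e).$$

**Lemma 3.7 (Sparsity).** Let the frame be $(k,\eta)$-sparse with $k\ge200$, and calm if the next phase is a write phase. There is $M\subseteq L$ with
$$w(L\setminus M)\le 19(3k^2N+k\ell)/k^5$$
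whose members satisfy the bounds of $(k^7,k^7\eta)$-sparsity for $F',G'$, with neighborhoods taken in all of $L$. For $\ell\le2k^2N$, the displayed bound is at most $N/(2k)$.

*Proof.* A location $x$ lies in $F'(e)$ only if $x\in F(e)$, or $x\in O(e)$, or one specific location lies in $F(e)$. That location is the parent of $x$, the cell it reads on $B$, or its best writer on $B$. Hence the candidates with $x\in F'(e)$ have weight at most $3k$ in total and at most $3\eta$ at any vertex.

We have $|U(e)|\le2k$, and all cells added to $F(e)$ lie in $U(e)$. By Observation 3.4, the weighted number of threads added to footprints is at most $k\ell$. Thus
$$g:=\sum_e w(e)|G'(e)|\le3k^2N+k\ell .$$
The sum of $w(d)w(e)$ over ordered pairs in a new conflict is at most $6kg$. Over those pairs that also share an endpoint, it is at most $12\eta g$.

Discard $e$ if $|G'(e)|>k^5$, or its new conflicts have weight above $k^6$, or those that share an endpoint with it have weight above $k^5\eta$. By Markov's inequality, this discards weight at most $(1+6+12)g/k^5$. The remaining candidates satisfy the required bounds, as $k^6+k\le k^7$. ∎

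## 4 The Deterministic Lower Bound

Fix an algorithm as in Theorem 1.1 with $4T+1\le D$, and let $k_0=100\sigma$. Its work is at most $k_0N$.

Call a weighted frame *$(k,\eta,h)$-good* if $k\ge k_0$ is an integer, the frame is $(k,\eta)$-sparse and has depth $h$, the base has diameter at most $2h+1$, and $w(L)\ge N/k$.

### 4.1 The Adversary

The *initial frame* has $B=\emptyset$ and all candidates live with weight $1/N$. Both $F(e)$ and $G(e)$ consist of the input cell of $e$. This frame is $(k_0,1/N,0)$-good. For each step of the algorithm, the adversary performs six operations.

> 1. Advance through the fork phase.
> 2. Advance through the read phase.
> 3. Protect the vertices of $V_1$.
> 4. Protect the vertices of $V_2$.
> 5. Seal the heavily written cells.
> 6. Advance through the write phase.

For each write phase, vertex $v$ and cell $c$, we add to the memory a *marker* cell $\mu(v,c)$ that the algorithm never accesses. Adding markers to both $F(e)$ and $G(e)$ preserves $(*)$. A side $V_i$ is *protected* if, for every $v\in V_i$, every $e\in L_v$ and every $c\in O(e)$, we have $\mu(v,c)\in F(e)$. Restriction, reweighting and adding markers all preserve protection.

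We first state what the operations achieve and derive the theorem.

**Lemma 4.1 (Advancing).** Consider a $(k,\eta,h)$-good frame with $h\le2T$, calm if the next phase is a write phase. There is a $(k^7,k^7\eta,h)$-good frame one phase later.

**Lemma 4.2 (Protecting).** Consider a $(k,\eta,h)$-good frame before a write phase, with $\theta:=\eta^{1/(k+1)}\le1/(32k^2)$. By restriction, reweighting and adding markers, we can obtain a $(k^7,k^7\theta,h+1)$-good frame in which a chosen side is protected.

**Lemma 4.3 (Sealing).** A $(k,\eta,h)$-good frame with both sides protected has a restriction that is $(k^7,\eta,h)$-good and calm.

*Proof of Theorem 1.1.* Let $K=k_0^{7^{6T}}$, and suppose that $K^2\le\log N$. Relaxing the parameters, we may assume that each of the $6T$ operations replaces $(k,\eta)$ by $(k^7,k^7\eta^{1/(k+1)})$.

We claim that $\log(1/\eta)\ge K^2/k$ throughout. This holds initially. Before any operation we have $K\ge k^7$, and the new value of $\log(1/\eta)$ is at least
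$$\frac{K^2}{2k^2}-7\log k\ \ge\ \frac{K^2}{k^7}.$$
The claim also gives the condition on $\theta$ in Lemma 4.2.

We end with a $(K,2^{-K},2T)$-good frame at time $3T$. By Observation 3.4, the candidates whose footprint contains the output cell of one of their endpoints have weight at most $2N\cdot2^{-K}<N/K$. So some live $e=uv$ leaves $\mathrm{out}(u)$ and $\mathrm{out}(v)$ unchanged. Both $B$ and $B+e$ are forests of diameter at most $4T+1$, which contradicts Observation 2.1.

Therefore $4T\ge D$ or $K^2>\log N$. The latter gives $7^{6T}>\log\log N/(2\log k_0)$. The theorem follows from $6\log7<17$ and $\log k_0=O(\log\sigma)$. ∎

### 4.2 Advancing

*Proof of Lemma 4.1.* Repeatedly pick a remaining live candidate $e$ of largest cost and discard $\Gamma(e)$. The picked candidates form an independent matching $S$. Each pick discards weight at most $k$, so
$$\sum_{e\in L}w(e)\,\mathrm{cost}(e)\le k\sum_{e\in S}\mathrm{cost}(e).$$
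Both $B$ and $B\cup S$ are forests of diameter at most $2h+1\le D$, so the work on each is at most $kN$. By $(*)$, the last sum is part of the work on $B\cup S$. Hence $\ell\le kN+k^2N\le2k^2N$.

Now take $M$ from Lemma 3.7, and apply Lemma 3.6 with an unchanged base and $L'=M$. Weight at least $N/(2k)$ remains. ∎

### 4.3 Protecting a Side

*Proof of Lemma 4.2.* By symmetry, let the side be $V_1$.

**Classes.** Fix $v\in V_1$, and let $R$ be the members of $L_v$ not yet assigned to a class. While $w(R)\ge1/(4k)$, choose an inclusion-maximal set $Z$ of cells such that the members of $R$ writing to all of $Z$ have weight at least $\theta^{|Z|}w(R)$. The empty set satisfies this inequality. These members form a *class* $C$ with *kernel* $Z$.

A candidate writes to at most $k$ cells, so $|Z|\le k$ and
$$w(C)\ge\theta^k/(4k).\tag{1}$$
By maximality, the members of $C$ writing to any one cell outside $Z$ have weight at most $\theta w(C)$. Over all vertices, the classes have total weight at least $3N/(4k)$.

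**Reweighting.** Let $\rho=1/(128k^2)$. Each $v\in V_1$ independently selects at most one of its classes, selecting $C$ with probability $\rho w(C)$. This is possible because $w(L_v)\le k$. A member $e$ of a selected class $C$ gets weight $w'(e)=w(e)/w(C)$. All other candidates get weight zero and are discarded.

Every classified candidate satisfies $\mathbb E[w'(e)]=\rho w(e)$. The total new weight equals the number $q$ of selected classes, so $\mathbb E[q]\ge3\rho N/(4k)$.

Call $e\in L_v$ *bad* if
$$w'(\Gamma(e)\setminus L_v)>16\rho k\quad\text{or}\quad w'(\Gamma^*(e)\setminus L_v)>16\rho\eta.$$
This event is independent of the choice at $v$, and it has probability at most $1/8$ by Markov's inequality. So the new weight $b$ of the bad candidates satisfies $\mathbb E[b]\le\mathbb E[q]/8$.

Fix an outcome with $q-4b\ge\mathbb E[q]/2$, and discard the bad candidates. Then $q\ge3\rho N/(8k)$, and weight at least $3q/4$ remains. By (1) and $\eta=\theta^{k+1}$, every remaining $e\in L_v$ satisfies
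$$w'(\Gamma(e)\setminus L_v)\le\frac1{8k},\qquad w'(\Gamma^*(e)\cap L_v)\le4k\theta\le\frac1{8k}.\tag{2}$$

**Decoys.** Go through the at most $kq$ pairs $(v,c)$ where $c$ is in the kernel selected at $v$. If a live candidate at $v$ still writes to $c$, let $d$ be one with the best bid. Move $d$ into the base. Discard all candidates that conflict with $d$ or contain its endpoint in $V_2$. All remaining bids at $v$ for $c$ are now sealed.

By (2), each pair discards weight at most $1/(4k)$. So weight at least $q/2\ge N/k^7$ remains. Each decoy attaches to $v$ the tree of a live vertex of $V_2$, which then stops being live. Hence the depth is $h+1$, and the base has diameter at most $2h+2$.

**Markers.** For each remaining $e\in L_v$ and each non-kernel cell $c$ that it writes to, add $\mu(v,c)$ to $F(e)$ and $G(e)$. This protects $V_1$. It adds conflicts only within $L_v$, of weight at most $k\theta$ per candidate. Finally,
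$$|G(e)|\le2k,\qquad w'(\Gamma(e))\le2,\qquad w'(\Gamma^*(e))\le4k\theta+k\theta+16\rho\eta\le6k\theta.\qquad∎$$

### 4.4 Sealing Heavy Cells

*Proof of Lemma 4.3.* Call a cell *heavy* if the candidates writing to it have weight above $2k^2$. There are at most $w(L)/(2k)$ heavy cells. For each in turn, if a live candidate still writes to it, move one with the best bid into the base and discard its neighborhood $\Gamma$.

This discards weight at most $w(L)/2$ and seals all remaining bids for heavy cells. Each new tree has diameter at most $2h+1$ and no live vertex.

The global bound in Definition 3.5 now holds. At a vertex $v$, all candidates with $c\in O(e)$ have $\mu(v,c)$ in their footprint, so their weight is at most $\eta$ by Observation 3.4. ∎

## 5 The Randomized Lower Bound

An *item* is a candidate with a *tag* in $\{1,\dots,T+1\}$. A set of items is *legal* if its members have distinct slots and form a forest of diameter at most $2T+1$. We draw a legal set $X$ with probability proportional to $N^{-|X|}$. The algorithm receives $X$ without tags.

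Let $\varepsilon$ be the largest error probability of the algorithm on a legal input, and let $k_0=200\sigma T$. By Markov's inequality, we can fix its random choices so that, over $X$, it errs with probability at most $3\varepsilon$ and has expected work at most $3\sigma n\le k_0N$.

We expose $X$ gradually. A *state at stage $t$* is a random frame, determined by what has been exposed, with the following property. We have $X=B\cup Y$, and conditioned on the exposed information, $Y$ has probability proportional to $N^{-|Y|}$ on the family
$$\mathcal Y=\{Y:\ Y\text{ is an independent set of live items with tags}\ge t,\ \ B\cup Y\text{ is legal}\}.$$
All weights are $1/N$. The state is *$(k,j)$-good* if $k\ge k_0$ is an integer, the frame always has depth $t-1$ and is $(k,1/A_j(k))$-sparse, and $\mathbb E[w(L)]\ge N/k$. We will repeatedly use that $A_j(A_j(x))\le A_{j+1}(x)$ for $x\ge2$.

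### 5.1 Proof of Theorem 1.2

**Observation 5.1.** Condition on a state, and let $Q$ be a set of at most $aN$ candidates. Then $Y$ avoids $Q$ with probability at least $\exp(-(T+1)a)$.

Further, let $J$ be a set of items on $Q$ with $Y\cup J\in\mathcal Y$ whenever $Y\in\mathcal Y$ avoids $Q$. Then the items of $Y$ on $Q$ are exactly $J$ with probability at least $N^{-|J|}\exp(-(T+1)a)$.

*Proof.* The family $\mathcal Y$ is closed under taking subsets. Consider the map that deletes all items on $Q$. The preimages of a set have total probability at most $(1+1/N)^{(T+1)aN}$ times its own, which gives the first claim. Adding $J$ multiplies a probability by $N^{-|J|}$, which gives the second. ∎

In a good state, if $Y$ avoids $\Gamma(e)$, then the trees at the endpoints of $e$ are untouched by $Y$. So $e$ can be added to $Y$ with tag $T+1$.

In the next two lemmas, $j\ge2$, and the new parameter $k'$ satisfies $A_j(k')\le A_{j+3}(k)$.

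**Lemma 5.2 (Advancing).** Consider a $(k,j+3)$-good state, always calm if the next phase is a write phase. There is a $(k',j)$-good state one phase later, at the same stage.

**Lemma 5.3 (Sealing).** Consider a $(k,j+3)$-good state at stage $t\le T$, before a write phase. There is an always calm $(k',j)$-good state at the same time, at stage $t+1$.

*Proof of Theorem 1.2.* Since $N\ge E$, the initial frame is a $(k_0,12T+2)$-good state at stage 1. For each step, advance twice, seal, and advance again. We end with a $(k,2)$-good state at time $3T$ with $A_2(k)\le E$.

Let $L^*$ be the live candidates whose footprint contains neither endpoint's output cell. Observation 3.4 gives $w(L\setminus L^*)\le2N/A_2(k)$, so $\mathbb E|L^*|\ge N^2/(2k)$.

Condition on the state, and let $e\in L^*$. Whenever $Y$ avoids $\Gamma(e)$, Observation 2.1 shows that the algorithm errs on $B\cup Y$ or on $B\cup Y+e$. Since $T+1\le k$,
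$$\exp(-k^2)\le\Pr[\text{error}]+N\Pr[\text{error and }e\in Y].$$
Summing over $L^*$, and using $|L^*|\le N^2$ and $|Y|\le N$, gives $|L^*|\exp(-k^2)\le2N^2\Pr[\text{error}]$. Taking expectations,
$$3\varepsilon\ge\frac{\exp(-k^2)}{4k}\ge\frac1{A_2(k)}\ge\frac1E.\qquad∎$$

### 5.2 Discarding Candidates

Unlike in Section 4, we may discard a candidate only after exposing whether it is present. Call two candidates *adjacent* if they touch a common tree of the base.

**Lemma 5.4 (Exposure).** Consider a state and a set $M\subseteq L$ determined by it, such that $(B,M)$ has depth $h$. Use either the current conflicts or the new conflicts of Section 3.2. There is a state of depth $h$ at the same stage with live set $L'\subseteq M$, at the same time or one phase later, respectively.

If $e\in M$ conflicts with or is adjacent to at most $aN$ members of $L$, then $e\in L'$ with conditional probability at least $\exp(-(T+1)a)$.

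*Proof.* An item of $Y$ *offends* if its candidate is outside $M$ or it conflicts with another item of $Y$. Split $Y$ into components under adjacency, and expose the union $S$ of the components that contain an offending item.

Let $L'$ be the members of $M$ that neither conflict with nor are adjacent to a member of $S$. With base $B\cup S$, this is a frame by Observation 3.2 or Lemma 3.6. The trees at its live vertices are unchanged, so it has depth $h$.

Let $\mathcal Y'$ be the family belonging to this frame. By construction, $Y\setminus S\in\mathcal Y'$. Conversely, take any $Y'\in\mathcal Y'$. Then $S\cup Y'\in\mathcal Y$, and no item of $Y'$ offends or is adjacent to $S$. The offending items of $S$ still offend, because both items of any conflict were exposed. So the procedure applied to $S\cup Y'$ exposes exactly $S$, and the conditional distribution is as required.

The last claim follows from Observation 5.1. ∎

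*Proof of Lemma 5.2.* Condition on the state. By Observations 3.4 and 5.1, a given thread lies in no footprint of $Y$ with probability at least $\exp(-k^2)$. Also, a live candidate $e$ is present with probability at least $w(e)\exp(-k^2)$. By $(*)$, the expected cost of the phase is therefore at least $\exp(-k^2)\ell$.

With $\bar k=4^{k^2}$, the work bound gives $\mathbb E[\ell]\le\bar k^2N$. Apply Lemma 3.7 with $\bar k$ in place of $k$. Its bound is linear in $\ell$, so $\mathbb E[w(M)]\ge N/(2k)$. Then apply Lemma 5.4 with the new conflicts. Each member of $M$ survives with probability at least $\exp(-k\bar k^7)$.

We can take $k'=A_2(k)$, since
$$2k\exp(k\bar k^7)\le A_2(k)\quad\text{and}\quad\bar k^7A_j(A_2(k))\le A_{j+1}(k)^2\le A_{j+3}(k).\qquad∎$$

### 5.3 Random Decoys

*Proof of Lemma 5.3.* Let $\eta=1/A_{j+3}(k)$. Suppose that $e=uv$ writes to $c$. Its *global rival set* for $c$ consists of the live candidates whose bid for $c$ is at least as good as its own. The intersections of this set with $L_u$ and $L_v$ are its *local rival sets*. A candidate has at most $k$ global and $2k$ local rival sets.

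**Finding a gap.** Let $x_0=k$ and $x_{i+1}=A_{j+1}(x_i)$. Then $x_{4k}\le A_{j+2}(4k)\le1/\eta$. The $4k$ intervals $(N/x_{i+1},N/x_i]$ with $0\le i<4k$ are disjoint. So for some $i$, the candidates having a local rival set with size in the $i$-th interval have expected weight at most $\mathbb E[w(L)]/2$.

Fix this $i$, put $x=x_i$, and call all other candidates *typical*. Let $\Lambda=36k^3$. A local rival set is *large* if its size exceeds $N/x$. A global one is *large* if its size exceeds $\Lambda N$.

**The new state.** Expose the set $S_0$ of items of $Y$ with tag $t$. Move it into the base and discard the candidates that conflict with it. This gives a state at stage $t+1$.

Call a previously live vertex a *center* if $S_0$ does not touch it, or if its component in $S_0$ is a star centered at it with between $2$ and $4k$ edges. Let $M$ consist of the remaining typical candidates whose endpoints are both centers and whose large rival sets all meet $S_0$. Distinct centers lie in distinct trees, so $(B\cup S_0,M)$ has depth $t$.

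Apply Lemma 5.4 with the current conflicts. The two trees touched by a member of $M$ contain at most $8k+2$ previously live vertices, so it survives with probability at least $\exp(-10k^2)$.

**Calmness.** If a surviving candidate has an unsealed bid for $c$, then none of its rival sets for $c$ is large. Among all such candidates, the one with the worst bid has the others as rivals. Hence there are at most $\Lambda N$ of them. By the same argument and typicality, there are at most $N/x_{i+1}$ at any one vertex.

**Probability of joining $M$.** Condition on the original state and fix a typical $e=uv$. List its large rival sets as $Q_1,\dots,Q_r$, listing each local set twice and shrinking each global set to size $\Lambda N$. Then $r\le5k$.

Draw $d_a\in Q_a$ uniformly and independently. Call the tuple *valid* if no two entries of $(e,d_1,\dots,d_r)$ conflict, and no entry drawn from a global set shares an endpoint with another entry. We bound the probability that a given pair violates this.

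- If one entry comes from a global set, it is at most $k/\Lambda$, since $|\Gamma(d)|\le kN$ for all $d$.
- For $e$ and an entry from a local set, it is at most $\eta x$, since $|\Gamma^*(e)|\le\eta N$.
- For two entries from local sets, it is at most $2k\eta x$. Indeed, for fixed $d$, at most $k\eta N$ candidates at a vertex have a footprint meeting $G(d)$.

Each bound is at most $1/(36k^2)$, and there are at most $18k^2$ pairs. So at least half of the tuples are valid. With tag $t$, they give at least $\frac12(N/x)^r/r!$ distinct sets $J$ of $r$ items.

Each such $J$ consists of stars at $u$ and $v$, each with zero or between $2$ and $4k$ edges, together with disjoint single edges. Let $Q$ be the union of the $Q_a$, of $\Gamma(e)$, and of $\Gamma(d)$ for $d\in J$. Then $|Q|\le200k^4N$. If $Y$ avoids $Q$, then $Y\cup J$ is independent, and the trees it creates have diameter at most $2t$. Thus $Y\cup J\in\mathcal Y$.

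By Observation 5.1, the items of $Y$ on $Q$ are exactly $J$ with probability at least $N^{-r}\exp(-200k^5)$, and in that case $e\in M$. These events are disjoint for different $J$, since $J$ is then the set of items of $Y$ on $\bigcup_aQ_a$. Altogether, $e$ survives with probability at least
$$\frac{x^{-5k}}{2\,(5k)!}\exp(-200k^5-10k^2)\ \ge\ \exp(-x^7).$$

Take $k'=A_2(x)$, which exceeds both $\Lambda$ and $2k\exp(x^7)$. Since
$$A_j(k')\le x_{i+1}\le A_{j+3}(k),$$
the new state is $(k',j)$-good and always calm. ∎
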